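# A short convergence proof for an adaptive accelerated first-order method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Monteiro, Ortiz and Svaiter for their adaptive accelerated framework, which minimizes a proper closed convex function attaining its minimum on a Euclidean space. The hypotheses and constants are unchanged, and we also prove that the adaptive step can always be carried out. The only tool is the formula $\min q=q(u)-\frac12\|\nabla q(u)\|^2$, valid at every point $u$ for a quadratic $q$ with identity Hessian. Using it at three points replaces the change of variables and the cross-term expansions of earlier proofs.

## 1 Introduction

Nesterov [14] showed that a gradient method for smooth convex minimization can reach a functional gap of $\mathcal O(1/k^2)$ in $k$ iterations. Güler [10] carried this acceleration over to the proximal point method, and Monteiro and Svaiter [12] to proximal steps with relative errors, obtaining the accelerated hybrid proximal extragradient (A-HPE) framework. Monteiro, Ortiz and Svaiter [11] made the framework adaptive. In their version, each iteration may reweight the accumulated lower model of the objective, provided that a certain inequality is preserved. Related uses of reweighting appear in [6, 8].

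The main theorem of [11], Theorem 2.5 there, bounds the functional gap for every admissible choice of weights. Most of the work behind it goes into showing that admissible weights exist. The short potential-function proofs known for fixed weights (see for example [1, 2, 4, 5]) do not apply as they stand, because reweighting can increase the potential. *This note derives both the existence of admissible weights and the convergence bounds from a single identity for quadratic functions.* The identity computes the minimum of a quadratic from its value and gradient at any point we like. For the updated model we choose the minimizer of the previous model. The previous model has zero gradient there, so no cross term arises and the new minimizer is not needed.

The identity is classical, being the equality case of Polyak's inequality [16]. The quadratic models are Nesterov's estimate functions, and the closest earlier argument is his recursion for their minimum values [15, Lemma 2.2.3]. Our contribution is the shorter derivation. The methods and bounds are those of [11].

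Section 2 states the framework, proves the main theorem and treats the greedy choice of weights. Section 3 deduces the $\mathcal O(1/k^2)$ rate of the adaptive accelerated method of [11], for functions that have convex lower approximations with quadratic error. Section 4 compares the proof with earlier ones.

### 1.1 Notation

The space $\mathcal X$ is real and finite dimensional, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Inequalities between functions are pointwise, and $\min q$ is the minimum of $q$ over $\mathcal X$. The constant gradient of an affine function $\gamma$ is written $\nabla\gamma$. We use the convention $0\cdot\infty=0$.

## 2 Convergence of the adaptive framework

Consider the problem

$$f_*:=\min\{f(x):x\in\mathcal X\} \tag{1}$$

under the two conditions of [11]:

**C.1)** $f:\mathcal X\to(-\infty,\infty]$ is proper, closed and convex;

**C.2)** the solution set $X_*$ of (1) is not empty.

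The framework of [11] reads as follows.

**A-HPE Framework**

**0)** Take $\tau\in[0,1]$, $A_0\ge0$, $y_0,u_0\in\mathcal X$ and an affine function $\Gamma_0$ with

$$A_0\Gamma_0\le A_0f,\qquad A_0f(y_0)\le\min\Big\{A_0\Gamma_0+\tfrac12\|\cdot-u_0\|^2\Big\}. \tag{2}$$

Start with $k=0$.

**1)** Put $x_k=u_0-A_k\nabla\Gamma_k$.

**2)** Find $\lambda_{k+1}>0$, $\tilde y_{k+1}\in\mathcal X$ and an affine function $\gamma_{k+1}\le f$ with

$$\lambda_{k+1}f(\tilde y_{k+1})+\tfrac{1-\tau}2\|\tilde y_{k+1}-\tilde x_k\|^2\le\min\Big\{\lambda_{k+1}\gamma_{k+1}+\tfrac12\|\cdot-\tilde x_k\|^2\Big\}, \tag{3}$$

where $a_{k+1}>0$ and $\tilde x_k$ are determined by

$$a_{k+1}^2=\lambda_{k+1}(A_k+a_{k+1}),\qquad \tilde x_k=\frac{A_ky_k+a_{k+1}x_k}{A_k+a_{k+1}}. \tag{4}$$

**3)** Pick any $y_{k+1}$ with $f(y_{k+1})\le f(\tilde y_{k+1})$. Then pick weights $A',a'\ge0$, with $A'=A_0$ if $k=0$, such that

$$A'+a'\ge A_k+a_{k+1}, \tag{5}$$

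$$(A'+a')f(y_{k+1})\le\min\Big\{A'\Gamma_k+a'\gamma_{k+1}+\tfrac12\|\cdot-u_0\|^2\Big\}. \tag{6}$$

**4)** Put

$$A_{k+1}=A'+a',\qquad \Gamma_{k+1}=\frac{A'\Gamma_k+a'\gamma_{k+1}}{A_{k+1}}, \tag{7}$$

increase $k$ by one and return to step 1.

**end**

Two remarks are in order. First, the condition $a'\ge0$ is printed without its prime in display (7) of [11]. It is the intended condition, as the proof of Lemma 2.4 and problem (20) of that paper show.

Second, define

$$q_k:=A_k\Gamma_k+\tfrac12\|\cdot-u_0\|^2,\qquad\text{so that}\qquad \nabla q_k(u)=u-x_k.$$

The framework maintains the relations

$$A_k\Gamma_k\le A_kf,\qquad A_kf(y_k)\le\min q_k. \tag{8}$$

For $k=0$ they are (2). In passing from $k$ to $k+1$, the second relation is exactly (6). The first is the sum of $a'\gamma_{k+1}\le a'f$ and $A'\Gamma_k\le A'f$. The last inequality follows from (8) at index $k$, because either $k=0$ and $A'=A_0$, or $k\ge1$ and $A_k>0$.

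All the estimates below come from the next identity.

**Lemma 2.1.** *If $q$ is the sum of an affine function and $\frac12\|\cdot\|^2$, then*

$$\min q=q(u)-\tfrac12\|\nabla q(u)\|^2\qquad\text{for every }u\in\mathcal X. \tag{9}$$

*Proof.* The expression $q(u+h)=q(u)+\langle\nabla q(u),h\rangle+\frac12\|h\|^2$ is smallest at $h=-\nabla q(u)$. $\square$

Using (9) at $\tilde x_k$ and at $x_k$ shows that step 3 can always be carried out.

**Lemma 2.2.** *For any outcome of step 2 and any $y_{k+1}$ with $f(y_{k+1})\le f(\tilde y_{k+1})$, the weights $(A',a')=(A_k,a_{k+1})$ meet the requirements of step 3.*

*Proof.* Only (6) needs checking. Write $\lambda,a,\gamma$ for $\lambda_{k+1},a_{k+1},\gamma_{k+1}$, and let $v=\nabla\gamma$. By (9) at $u=\tilde x_k$, the right side of (3) equals $\lambda\gamma(\tilde x_k)-\frac12\|\lambda v\|^2$. Since $\tau\le1$, this gives

$$f(y_{k+1})\le f(\tilde y_{k+1})\le\gamma(\tilde x_k)-\tfrac\lambda2\|v\|^2. \tag{10}$$

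By (8) and $\gamma\le f$, we have $q_k(x_k)\ge A_k\gamma(y_k)$. The gradient of $q_k+a\gamma$ at $x_k$ is $av$, so (9) at $u=x_k$ yields

$$\begin{aligned}
\min(q_k+a\gamma)&=q_k(x_k)+a\gamma(x_k)-\tfrac{a^2}2\|v\|^2\\
&\ge A_k\gamma(y_k)+a\gamma(x_k)-\tfrac{a^2}2\|v\|^2\\
&=(A_k+a)\Big[\gamma(\tilde x_k)-\tfrac\lambda2\|v\|^2\Big]\ \ge\ (A_k+a)f(y_{k+1}).
\end{aligned} \tag{11}$$

The last line uses (4), the fact that $\gamma$ is affine, and (10). $\square$

Using (9) at a solution gives the main theorem, which is Theorem 2.5 of [11].

**Theorem 2.3.** *Assume C.1 and C.2. Let $x_*$ be the point of $X_*$ nearest to $u_0$, and let $d_0=\|x_*-u_0\|$. In every run of the A-HPE framework and for every $k\ge1$,*

$$\tfrac12\|x_k-x_*\|^2+A_k[f(y_k)-f_*]\le\tfrac12d_0^2 \tag{12}$$

*and*

$$A_k\ge\frac14\Big(\sum_{j=1}^k\sqrt{\lambda_j}\Big)^2. \tag{13}$$

*In particular,*

$$f(y_k)-f_*\le\frac{d_0^2}{2A_k}\le2d_0^2\Big(\sum_{j=1}^k\sqrt{\lambda_j}\Big)^{-2},\qquad\|x_k-x_*\|\le d_0. \tag{14}$$

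*Proof.* By (8), and by (9) at $u=x_*$,

$$A_kf(y_k)\le\min q_k=q_k(x_*)-\tfrac12\|x_*-x_k\|^2\le A_kf_*+\tfrac12d_0^2-\tfrac12\|x_*-x_k\|^2,$$

which is (12). For $j\ge1$, put $B=A_{j-1}+a_j$. Then $A_{j-1}<B\le A_j$ by (5) and (7), so (4) gives

$$\sqrt{\lambda_j}=\frac{B-A_{j-1}}{\sqrt B}\le2\big(\sqrt B-\sqrt{A_{j-1}}\big)\le2\big(\sqrt{A_j}-\sqrt{A_{j-1}}\big).$$

Summing over $j=1,\dots,k$ proves (13). Both terms on the left of (12) are nonnegative, and (14) follows. $\square$

This completes the proof of the main theorem. The rest of this section and the next one deduce the result for the concrete method of [11].

Since (14) improves as $A_k$ grows, that method chooses its weights by solving

$$\begin{aligned}
\max\quad&A'+a'\\
\text{s.t.}\quad&A'[f(y_{k+1})-\Gamma_k(u_0)]+a'[f(y_{k+1})-\gamma_{k+1}(u_0)]+\tfrac12\|A'\nabla\Gamma_k+a'\nabla\gamma_{k+1}\|^2\le0,\\
&A',a'\ge0,\qquad A'=A_0\ \text{ if }k=0.
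\end{aligned} \tag{15}$$

Here $f(y_{k+1})$ is finite by (10).

**Proposition 2.4.** *Assume C.1 and C.2. If problem (15) is bounded, then it has an optimal solution, and every optimal solution meets the requirements of step 3. If it is unbounded, then $y_{k+1}\in X_*$.*

*Proof.* By (9) at $u=u_0$, the quadratic constraint in (15) is equivalent to (6). The feasible set is closed, and it contains $(A_k,a_{k+1})$ by Lemma 2.2. If $A'+a'$ is bounded on this set, then the set is compact, so maximizers exist and satisfy (5). Otherwise, step 3 allows arbitrarily large values of $A_{k+1}$ with the same $y_{k+1}$, and (14) forces $f(y_{k+1})=f_*$. $\square$

## 3 Convergence of the adaptive accelerated method

Following [11], we add the condition:

**C.3)** there is $L>0$ such that, for each $\bar x\in\mathcal X$, a proper closed convex function $g_{\bar x}$ is available with

$$g_{\bar x}\le f\le g_{\bar x}+\tfrac L2\|\cdot-\bar x\|^2. \tag{16}$$

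We take $L>0$ so that the stepsize $\tau/L$ is defined. If (16) holds with $L=0$, it holds with every $L>0$. In [11] the resolvent of $g_{\bar x}$ is also assumed easy to compute, which matters only for the cost of an iteration.

**Adaptive accelerated (AA) method**

Take $\tau\in(0,1]$ and $\lambda=\tau/L$, and follow the A-HPE framework with these choices.

- In step 2, put $\lambda_{k+1}=\lambda$, obtain $\tilde x_k$ from (4), and with $g=g_{\tilde x_k}$ put

$$\tilde y_{k+1}=\operatorname{argmin}\Big\{\lambda g+\tfrac12\|\cdot-\tilde x_k\|^2\Big\},\qquad\gamma_{k+1}=g(\tilde y_{k+1})+\tfrac1\lambda\langle\tilde x_k-\tilde y_{k+1},\,\cdot-\tilde y_{k+1}\rangle. \tag{17}$$

- In step 3, let $(A',a')$ solve (15). If (15) is unbounded, stop and return $y_{k+1}$.

**end**

This is the method of [11, Section 3], where each affine function is stored as its gradient and its value at $u_0$.

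We use one standard fact about proximal points [13]. If $g$ is proper, closed and convex, $\lambda>0$ and $z\in\mathcal X$, then $\lambda g+\frac12\|\cdot-z\|^2$ has a unique minimizer $p$, and $(z-p)/\lambda$ is a subgradient of $g$ at $p$.

**Proposition 3.1.** *Under C.3, the choice (17) meets the requirements of step 2.*

*Proof.* The fact just quoted and (16) give $\gamma_{k+1}\le g\le f$. The quadratic on the right of (3) has zero gradient at $\tilde y_{k+1}$, so its minimum is

$$\lambda g(\tilde y_{k+1})+\tfrac12\|\tilde y_{k+1}-\tilde x_k\|^2\ \ge\ \lambda f(\tilde y_{k+1})+\tfrac{1-\lambda L}2\|\tilde y_{k+1}-\tilde x_k\|^2,$$

where the inequality is (16). Since $\lambda L=\tau$, this is (3). $\square$

The same argument with $g=f$ and $L=0$ shows that step 2 of the general framework can be carried out for every $\lambda_{k+1}>0$ and $\tau\in[0,1]$, without C.3. We can now recover Theorem 3.4 of [11].

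**Theorem 3.2.** *Assume C.1–C.3, and let $x_*$ and $d_0$ be as in Theorem 2.3. The AA method is well defined, and if it stops, it returns a solution of (1). After any $k\ge1$ completed iterations,*

$$f(y_k)-f_*\le\frac{d_0^2}{2A_k}\le\frac{2Ld_0^2}{\tau k^2},\qquad\|x_k-x_*\|\le d_0.$$

*Proof.* By Propositions 2.4 and 3.1, each iteration either stops at a solution or is an iteration of the A-HPE framework. Apply (14) with $\lambda_j=\tau/L$. $\square$

## 4 Comparison with earlier proofs

We compare the central estimate (11) with its counterparts in three families of proofs.

**i) Change of variables.** Lemma 2.3 of [11] bounds $q_k+a\gamma$ from below at every point $u$. It invokes strong convexity, introduces the point $\tilde u=(A_ky_k+au)/(A_k+a)$, applies Jensen's inequality, rescales the quadratic term and minimizes over $\tilde u$. The same substitution drives the account of [12] given in [3, Lemmas 2.4 and 2.5], and the recent short explanation of acceleration by moving coordinates presented in [7, Section 4.5]. In (11) there is no free point and no substitution, since each of the two minima to be compared is read off at a point the method already has. This relies on the models being affine, as they are throughout the framework. Lemma 2.3 of [11] also allows non-affine convex models, which the main theorem does not need.

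**ii) Recursion for the minimum value.** The first line of (11) is the form taken here by Nesterov's recursion [15, Lemma 2.2.3]; see also [10]. Nesterov computes the new minimizer, evaluates the new model at the extrapolated point and expands a squared distance. He then chooses the extrapolation so that the resulting inner products cancel. By evaluating at $x_k$ and leaving $\gamma$ unexpanded, we never create these terms. No inner product appears in the proofs of Lemma 2.2 and Theorem 2.3.

**iii) Potential functions.** For fixed weights, proofs such as those in [1, 2, 5] show that the left side of (12) is nonincreasing, by expanding $\|x_{k+1}-x_*\|^2$ along the update $x_{k+1}=x_k-a_{k+1}\nabla\gamma_{k+1}$. Under reweighting, both the update and the monotonicity can fail.

For example, take $f=|\cdot|$ on $\mathbb R$, $u_0=y_0=3$, $A_0=0$, $\lambda_1=\lambda_2=1$ and $\gamma_1(u)=\gamma_2(u)=u$. For $k=0,1$, choose $y_{k+1}=\tilde y_{k+1}=\tilde x_k-1$. As long as this point is nonnegative, (3) holds and (6) reads $A_{k+1}\le2(3-y_{k+1})$. Hence

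$$(A_1,x_1,y_1)=(1,2,2),\qquad(A_2,x_2,y_2)=(4,-1,1)$$

is an admissible run. Along it, the left side of (12) rises from $4$ to $9/2=d_0^2/2$.

The potential argument can be adapted by replacing $x_*$ with a free point $u$ and $f_*$ with $\Gamma_k(u)$; compare the primal-dual bounds of [9]. One then has to control

$$A_k[f(y_k)-\Gamma_k(u)]+\tfrac12\|u-x_k\|^2-\tfrac12\|u-u_0\|^2$$

for all $u$. By (9), this quantity equals $A_kf(y_k)-\min q_k$ and so does not depend on $u$. It is therefore enough to take the step at $u=x_k$, where there is no distance to expand, and to read the conclusion at $u=x_*$.

### 4.1 Conclusions

The step of the adaptive framework rests on the same three inequalities as the earlier proofs: the second relation in (8), the bound $\gamma_{k+1}(y_k)\le f(y_k)$, and (10). The simplification lies in the algebra that links them, which reduces to (9) and the two definitions in (4). The same identity gives the distance bound and the computable form (15) of the adaptive condition. It also justifies the stopping rule through (14), so the characterization of unboundedness in [11, Proposition 2.7] is not needed for either convergence theorem.
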